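# A short proof of the Hammersley–Clifford theorem for sequential spatial processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van Lieshout proved that the density of a finite sequential spatial process is Markov if and only if it is a product of interaction functions over directed cliques. We give a short proof that uses neither recursion nor induction. The interaction function is written down as a quotient of two finite products, and is set to one where that quotient is undefined. The same formula covers positive densities and those with zeroes, including zeroes that depend on the order of the points.

## 1. From recursive definition to closed formula

A Hammersley–Clifford theorem turns a local dependence property into a product formula. There are two standard ways to construct the factors, inversion and recursion. We recall both before turning to random sequences.

### 1.1. Markov random fields

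For strictly positive random fields on a finite graph, Grimmett [5] obtained the factorisation by Möbius inversion of the logarithm of the probability mass function. On a set of sites that is not a clique, the terms of the resulting alternating sum cancel. See [4] for a concise account and [3] for the history.

Zeroes obstruct this argument, and without some condition on the support the theorem is false [10]. It remains true when the support has a safe symbol. The constraints that define the support can then be localised on cliques by a separate induction [2, Prop. 2.4].

### 1.2. Markov point processes

For point processes the corresponding condition is that the density be hereditary. Ripley and Kelly [11] proved the factorisation in this setting, and Baddeley and Møller [1] extended it. The usual proof defines the interaction function recursively and verifies the product formula by induction, with a convention for $0/0$; see [9, Ch. 6]. Möbius inversion is used for point processes too, for instance in the construction of vacuum potentials [6].

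### 1.3. Markov sequential spatial processes

Van Lieshout [8, Thm. 1] established the factorisation for ordered configurations and neighbour relations that need not be symmetric. Her proof, the only one known to us, takes the recursive route. It uses three inductions: one for the permutation invariance of the interaction function, one to control zero denominators, and one for the product formula. The last splits into cases according to which terms vanish and whether a set is a clique.

Below, the recursion and all three inductions are replaced by a direct check of one formula. The inversion and the cancellation of matching terms are Grimmett's ideas, and an alternating formula for one particular model, simple sequential inhibition, already appears in [8, Section 3]. What we add is a way to make inversion work for every Markov density. We invert the likelihood ratio for appending a point, take no logarithms, and keep numerator and denominator apart. Off the cliques the two are equal, whether or not they vanish. At a shortest forbidden subsequence only the numerator vanishes. Hence no separate result on the structure of the support is needed.

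## 2. Definitions and notation

We work in the setting of [8]. Let $D\subseteq\mathbb R^2$ be a bounded Borel set, let $M$ be a complete separable metric space of marks, and put $S=D\times M$. Write $N^{\mathrm f}=\bigcup_{n\ge 0}S^n$ for the finite sequences in $S$ and $\widetilde{N^{\mathrm f}}$ for the finite subsets of $S$. Fix a non-zero finite diffuse measure $\mu$ on $D$ and a probability measure $\mu_M$ on $M$. A *sequential spatial process* is specified by a measurable probability density $f:N^{\mathrm f}\to[0,\infty)$ with respect to

$$\nu=\sum_{n\ge0}\frac{e^{-\mu(D)}}{n!}\,(\mu\times\mu_M)^n .$$

The set underlying a sequence $\vec{\mathbf y}=(y_1,\dots,y_n)$ is denoted by $\mathbf y$, and $\mathbf y_{<i}=\{y_1,\dots,y_{i-1}\}$. Appending $u$ to $\vec{\mathbf y}$ gives the sequence $(\vec{\mathbf y},u)$. The cardinality of a set $\mathbf z$ is $n(\mathbf z)$, and empty products equal $1$.

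The space $\widetilde{N^{\mathrm f}}$ carries its usual $\sigma$-algebra, for which the points of a configuration can be enumerated measurably [7, Section 6.1]. So a function of $(u,\mathbf z)$ is jointly measurable as soon as, for each cardinality $k$, it is a Borel function of $u$ and the $k$ points of $\mathbf z$.

Let $\sim$ be a reflexive relation on $S$, not necessarily symmetric, and let $\partial(u)=\{v\in S:u\sim v\}$.

**Definition 1** ([8])**.** The process, or its density $f$, is *Markov* with respect to $\sim$ if the following hold.

- **(M1)** If $f(\vec{\mathbf y})>0$, then $f$ is positive on every subsequence of $\vec{\mathbf y}$.
- **(M2)** On sequences with $f(\vec{\mathbf y})>0$, the ratio $f(\vec{\mathbf y},u)/f(\vec{\mathbf y})$ is a function of $u$ and $\mathbf y\cap\partial(u)$ alone.

Since $f$ is not identically zero, (M1) implies $f(\emptyset)>0$.

Sequences with repeated components form a $\nu$-null set. We allow them. If one prefers to exclude them, the proof below applies as it stands to pairs with $u\notin\mathbf z$, and one sets $\varphi(u,\mathbf z)=1$ for $u\in\mathbf z$.

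**Example 1 (Sequential hard core).** Let $D$ be the unit square, $M=(0,\infty)$ and $\beta>0$. For $y_i=(x_i,m_i)$, put

$$f(y_1,\dots,y_n)\propto\beta^n\prod_{j<i}\mathbf 1\{\|x_i-x_j\|>m_j\}.$$

This is the case $\gamma=0$ of [8, Example 2]. It is Markov for the relation $(x,m)\sim(x',m')\Leftrightarrow\|x-x'\|\le m'$. If $m_1<\|x_1-x_2\|\le m_2$, then $f(y_1,y_2)>0=f(y_2,y_1)$. Thus one ordering of a set may be allowed while another is forbidden.

## 3. Hammersley–Clifford factorisation

A finite set $\mathbf z$ is a *$u$-clique* if $\mathbf z\subseteq\partial(u)$. An *interaction function* is a jointly measurable map $\varphi:S\times\widetilde{N^{\mathrm f}}\to[0,\infty)$ such that $\varphi(u,\mathbf z)=1$ whenever $\mathbf z$ is not a $u$-clique.

**Theorem 1** (van Lieshout [8])**.** *The density $f$ of a sequential spatial process is Markov with respect to $\sim$ if and only if there is an interaction function $\varphi$ such that, for every sequence,*

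$$f(y_1,\dots,y_n)=f(\emptyset)\prod_{i=1}^n\ \prod_{\mathbf z\subseteq\mathbf y_{<i}}\varphi(y_i,\mathbf z).\tag{1}$$

*Proof.* Suppose (1) holds. Every factor in the product for a subsequence of $\vec{\mathbf y}$ also occurs in the product for $\vec{\mathbf y}$, which gives (M1). If $f(\vec{\mathbf y})>0$, then $f(\vec{\mathbf y},u)/f(\vec{\mathbf y})=\prod_{\mathbf z\subseteq\mathbf y\cap\partial(u)}\varphi(u,\mathbf z)$, which gives (M2).

Conversely, let $f$ be Markov. Call a set $\mathbf z$ *feasible* if it underlies some sequence $\vec{\mathbf z}$ with $f(\vec{\mathbf z})>0$, and in that case put

$$\rho(u,\mathbf z)=f(\vec{\mathbf z},u)/f(\vec{\mathbf z}).$$

By (M2), it does not matter which such sequence is used. By (M1), subsets of a feasible set are feasible. For feasible $\mathbf z$ we may therefore form

$$E(u,\mathbf z)=\prod_{\substack{\mathbf w\subseteq\mathbf z\\ n(\mathbf z\setminus\mathbf w)\text{ even}}}\rho(u,\mathbf w),\qquad O(u,\mathbf z)=\prod_{\substack{\mathbf w\subseteq\mathbf z\\ n(\mathbf z\setminus\mathbf w)\text{ odd}}}\rho(u,\mathbf w).$$

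Define

$$\varphi(u,\mathbf z)=\begin{cases}E(u,\mathbf z)/O(u,\mathbf z)&\text{if $\mathbf z$ is feasible and }O(u,\mathbf z)>0,\\[2pt] 1&\text{otherwise.}\end{cases}\tag{2}$$

*Measurability.* Let $\sum$ denote summation over the $n(\mathbf z)!$ orderings of $\mathbf z$. By (M1), $\mathbf z$ is feasible exactly when $\sum f(\vec{\mathbf z})>0$. In that case $\rho(u,\mathbf z)=\sum f(\vec{\mathbf z},u)\big/\sum f(\vec{\mathbf z})$, since orderings of density zero contribute to neither sum. Hence $\varphi$ is jointly measurable.

*Non-cliques.* Let $\mathbf z$ be feasible and contain a point $v\notin\partial(u)$. Adding $v$ to $\mathbf w$, or removing it, changes the parity of $n(\mathbf z\setminus\mathbf w)$ and, by (M2), leaves $\rho(u,\mathbf w)$ unchanged. So $E(u,\mathbf z)=O(u,\mathbf z)$, and both lines of (2) give $\varphi(u,\mathbf z)=1$.

*Formula (1) when $f(\vec{\mathbf y})>0$.* By (M1), $\rho(y_i,\mathbf w)>0$ for all $\mathbf w\subseteq\mathbf y_{<i}$, so the first line of (2) applies to every factor of $\prod_{\mathbf z\subseteq\mathbf y_{<i}}\varphi(y_i,\mathbf z)$. The total exponent of $\rho(y_i,\mathbf w)$ in this product is

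$$\sum_{\mathbf z:\ \mathbf w\subseteq\mathbf z\subseteq\mathbf y_{<i}}(-1)^{n(\mathbf z\setminus\mathbf w)}=\mathbf 1\{\mathbf w=\mathbf y_{<i}\}$$

by the binomial theorem. The product thus equals $\rho(y_i,\mathbf y_{<i})=f(y_1,\dots,y_i)/f(y_1,\dots,y_{i-1})$. Multiplying over $i$ gives (1).

*Formula (1) when $f(\vec{\mathbf y})=0$.* Take a shortest subsequence of $\vec{\mathbf y}$ with density zero. As $f(\emptyset)>0$, it has the form $(\vec{\mathbf z},y_i)$ with $\mathbf z\subseteq\mathbf y_{<i}$. All shorter subsequences have positive density. So $\mathbf z$ is feasible, $\rho(y_i,\mathbf z)=0$, and $\rho(y_i,\mathbf w)>0$ for $\mathbf w\subsetneq\mathbf z$. Therefore $E(y_i,\mathbf z)=0<O(y_i,\mathbf z)$, and the right hand side of (1) contains the factor $\varphi(y_i,\mathbf z)=0$. $\square$

The relation $\sim$ does not appear in (2). The same $\varphi$ therefore serves for every relation with respect to which $f$ is Markov, and no measurability of $\sim$ is required.

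The next result, which is not needed for Theorem 1, shows that the two lines of (2) separate the values that $f$ determines from those that may be chosen freely.

**Corollary 1.** *Let $f$ be Markov. A function $\psi:S\times\widetilde{N^{\mathrm f}}\to[0,\infty)$ satisfies (1) in place of $\varphi$ if and only if $\psi(u,\mathbf z)=E(u,\mathbf z)/O(u,\mathbf z)$ whenever $\mathbf z$ is feasible and $O(u,\mathbf z)>0$.*

*Proof.* The verification of (1) used the values of $\varphi$ at such pairs only, so the condition is sufficient.

Conversely, let $\psi$ satisfy (1) and let $(u,\mathbf z)$ be such a pair. Then $\rho(u,\mathbf w)=\prod_{\mathbf x\subseteq\mathbf w}\psi(u,\mathbf x)$ for all $\mathbf w\subseteq\mathbf z$. Substitute this into $E(u,\mathbf z)$ and $O(u,\mathbf z)$. Each $\psi(u,\mathbf x)$ with $\mathbf x\subsetneq\mathbf z$ occurs $2^{n(\mathbf z\setminus\mathbf x)-1}$ times in both, while $\psi(u,\mathbf z)$ occurs once, in $E$ only. Hence $E(u,\mathbf z)=\psi(u,\mathbf z)\,O(u,\mathbf z)$. $\square$

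**Example 1 (ctd).** Here $\rho(u,\mathbf z)=\beta\,\mathbf 1\{\mathbf z\cap\partial(u)=\emptyset\}$ for feasible $\mathbf z$, so (2) gives

$$\varphi(u,\emptyset)=\beta,\qquad\varphi(u,\{v\})=\mathbf 1\{u\not\sim v\}.$$

Let $\mathbf z$ be feasible with at least two points. If it meets $\partial(u)$, then so does some $\mathbf z\setminus\{v\}$, and $O(u,\mathbf z)=0$. If not, $E(u,\mathbf z)=O(u,\mathbf z)$. Either way $\varphi(u,\mathbf z)=1$, and we recover the pairwise interactions given in [8].

The example also shows why $\rho$ is computed from an ordering of positive density. Regard $f$ as Markov for the relation in which all pairs are neighbours. Choose $y_1,y_2$ with $f(y_1,y_2)>0=f(y_2,y_1)$, and $u$ with $f(y_1,y_2,u)>0$. Read literally, the recursion [8, (11)], with its convention $0/0=0$, gives $\varphi(u,\{y_1,y_2\})$ the value $1$ from one ordering and $0$ from the other. Working with feasible sets removes this ambiguity and leaves the statement of the theorem unchanged.
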